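# Separating Linear Ensemble Sampling from Perturbed-History Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh proved that linear ensemble sampling with $m=\Omega(K\log T)$ models obeys the same $\tilde O(d^{3/2}\sqrt T)$ regret bound as linear perturbed-history exploration (LinPHE), for $K$ arms, dimension $d$ and horizon $T$. Their bound does not grow with $m$, and they showed that $T$ models reproduce LinPHE exactly. We determine how far these conclusions extend to the regret on a given instance, using their algorithm and tuning with $d$ and $K$ polylogarithmic in $T$.

First, larger ensembles can be much worse. On one instance, an ensemble of size $\Theta(K\log T)$ has polylogarithmic regret, while polynomial-size ensembles and LinPHE have regret $T^{1/2-o(1)}$. On another, the regret grows linearly in $m$, up to logarithmic factors, over the range $\sqrt T\le m\le T$. Second, nearly $T$ models can be necessary to match LinPHE. We give an instance on which LinPHE has polylogarithmic regret and every ensemble size from $\Theta(K\log T)$ to $T/\mathrm{polylog}(T)$ has regret $\tilde\Omega(\sqrt T)$. In both directions the exponent $1/2$ is the largest possible.

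## 1 Introduction

Ensemble sampling [11] explores by keeping $m$ perturbed models and following one of them in each round. For linear bandits, its worst-case guarantees now match those of linear Thompson sampling [2, 3] and LinPHE [8]. Lee and Oh [10] obtained regret $\tilde O(d^{3/2}\sqrt T)$ with $m=\Omega(K\log T)$. Janz, Akhavan and Szepesvári [6] later obtained it with $m=\Theta(d\log T)$.

Two further observations of Lee and Oh suggest stronger statements. They regard a regret bound that increases with $m$ as counter-intuitive, and stress that theirs does not increase. The same intuition appears in [6]. They also prove that LinPHE is ensemble sampling with $T$ models used in turn. One might therefore hope that, once $m$ exceeds $K\log T$, adding models never hurts much, and that far fewer than $T$ models already perform about as well as LinPHE on each instance.

We show that both hopes are false, for fixed finite arm sets and i.i.d. Gaussian noise. The paper makes three contributions.

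- **Larger ensembles can be worse** (Theorem 1). Enlarging the ensemble from its prescribed size to $T^\mu$, for any fixed $\mu\in(0,1]$, can raise the regret from polylogarithmic to $T^{1/2-o(1)}$. On the same instance the small ensemble beats LinPHE by this margin.
- **Nearly $T$ models can be necessary** (Theorem 2). LinPHE can have polylogarithmic regret while ensembles of up to $T/\mathrm{polylog}(T)$ models have regret $\tilde\Omega(\sqrt T)$, under uniform or round-robin selection. So the size $T$ in the equivalence of [10] is optimal up to logarithms, even if only comparable regret is required.
- **Both effects occur with a unique optimal arm** (Theorems 3 and 4). The regret can be $\tilde\Theta(m/\sqrt T)$ throughout a parameter set with nonempty interior. Conversely, four arms in the plane can force regret $\tilde\Omega(\sqrt{T/m})$ where that of LinPHE is polylogarithmic.

### 1.1 Related Work

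Janz, Litvak and Szepesvári [7] gave the first frequentist guarantee for a logarithmic ensemble, with regret $\tilde O(d^{5/2}\sqrt T)$. After the improvements in [10] and [6], Hwang and Oh [5] reduced the size to $\Theta(d\log d+d\log\log T)$ for a variant that redraws its perturbations. These are all worst-case upper bounds. The closest lower bound is in [6]: on the unit ball, $m\le d/2$ models can incur linear regret. Our lower bounds concern ensembles that are already large enough for the worst-case guarantees, up to size nearly $T$. We know of no earlier proof that enlarging such an ensemble can increase the regret polynomially.

Lu and Van Roy [11] stated an instance-wise comparison with Thompson sampling, with an additive error of order $T\sqrt{K/m}$. Qin, Wen, Lu and Van Roy [12] identified a gap in that proof and established a Bayesian bound with a similar additive term. For $m\le T$ this term exceeds $\sqrt T$, so it cannot detect the separations proved here.

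We use several existing ideas. Indexing perturbations by pull counts and taking a union bound over count vectors is due to [11, 10]. Lattimore and Szepesvári [9] showed that Thompson sampling can undersample suboptimal arms that are informative about other arms. Dimakopoulou and Van Roy [4] emphasized that persistent randomness makes an agent commit to an exploratory plan. The main new ingredient here is that the last model to pull a bad arm remains at that arm's decision boundary, where it can be made to collect information that LinPHE never collects.

## 2 Preliminaries

### 2.1 Notations

Let $L=\lceil\log T\rceil$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide universal powers of $L$, so $\tilde O(1)$ means polylogarithmic. All statements are for sufficiently large $T$. We write $\bar\Phi$ for the standard Gaussian upper tail and $\|u\|_M=\sqrt{u^\top Mu}$. A coordinate $c$ is identified with its standard basis vector, so $u_c=c^\top u$.

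### 2.2 Problem Setting

An instance consists of a set $\mathcal X$ of $K$ arms and a parameter $\theta^*$, all in the unit ball of $\mathbb R^d$. In round $t$ the learner pulls $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\theta^*+\eta_t$, where the $\eta_t$ are i.i.d. $\mathcal N(0,1)$. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta^*-X_t^\top\theta^*\Big)\in[0,2T].$$

## 3 Ensemble Sampling and Perturbed-History Exploration

We use the tuning of [10, Theorem 1] with regularization $\lambda=1$ and confidence level $\delta=1/T$. The perturbation scale is then
$$\beta=1+\sqrt{d\log(1+T/d)+2\log T}.$$
Draw independent $W^j\sim\mathcal N(0,\beta^2I)$ and $Z_i^j\sim\mathcal N(0,\beta^2)$. At the start of round $t$, model $j\in[m]$ is
$$\theta_t^j=V_t^{-1}\Big(W^j+\sum_{i<t}X_i(Y_i+Z_i^j)\Big),\qquad V_t=I+\sum_{i<t}X_iX_i^\top .$$
The learner selects an index $j_t$ and pulls the greedy arm $\arg\max_x x^\top\theta_t^{j_t}$. Ties have probability zero. We consider three algorithms.

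- **Uniform selection** draws $j_t$ uniformly from $[m]$. Its expected regret is $\mathcal R_m$.
- **Round robin** takes $j_t\equiv t \pmod m$. Its expected regret is $\mathcal R^{\rm rr}_m$.
- **LinPHE** is round robin with $m=T$ [10, Proposition 2]. Its expected regret is $\mathcal R_{\rm PHE}$.

Given the past arms and rewards, the parameter used by LinPHE has law $\mathcal N(\hat\theta_t,\beta^2V_t^{-1})$, where $\hat\theta_t$ is the ridge estimate. Every statement about LinPHE below is therefore also a statement about Gaussian linear Thompson sampling with scale $\beta$.

Put $p_0=\bar\Phi(4)/4$. We call $m$ **admissible** if $C_0KL\le m\le T^2$, where $C_0\ge 3/p_0$ is a universal constant large enough for [10, Theorem 1] to apply. For admissible $m$, that theorem and [10, Corollary 1] give
$$\mathcal R_m,\ \mathcal R_{\rm PHE}=O\big((d\log T)^{3/2}\sqrt T\big).\tag{1}$$

## 4 Instance-Wise Regret of Linear Ensemble Sampling

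**Theorem 1 (Larger ensembles can be worse).** There is an instance with $d,K=O(\log^2T)$ on which the following hold.

(a) $\mathcal R_m=\tilde O(1)$ for every admissible $m\le\exp(L^{1/3})$.

(b) $\mathcal R_{\rm PHE}\ge T^{1/2-o(1)}$. For each fixed $\mu\in(0,1]$, also $\mathcal R_m\ge T^{1/2-o(1)}$ uniformly over admissible $m\ge T^\mu$.

**Theorem 2 (Nearly $T$ models can be necessary).** There are a universal constant $C$ and an instance with $d,K=\tilde O(1)$ on which the following hold.

(a) $\mathcal R_{\rm PHE}=\tilde O(1)$, and $\mathcal R_m=\tilde O(1)$ for every admissible $m\ge 3KLT$.

(b) $\mathcal R_m=\tilde\Omega(\sqrt T)$ for every admissible $m\le T/L^C$, and $\mathcal R^{\rm rr}_m=\tilde\Omega(\sqrt T)$ whenever $L^C\le m\le T/L^C$.

**Discussion of Theorems 1 and 2.** When $d=\tilde O(1)$, bound (1) caps both $\mathcal R_m$ and $\mathcal R_{\rm PHE}$ at $\tilde O(\sqrt T)$. The exponent $1/2$ therefore cannot be increased in either theorem. At the prescribed size $m=\Theta(K\log T)$, each algorithm can have polylogarithmic regret on an instance where the other nearly reaches this cap. Theorem 2 also locates the transition for uniform selection at $m=\tilde\Theta(T)$.

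These two instances have several optimal arms. The next two results have only one.

**Theorem 3 (Regret linear in the ensemble size).** There are an arm set with $d,K=\tilde O(1)$ and a parameter set $\mathcal S$ with nonempty interior such that every $\theta^*\in\mathcal S$ has a unique optimal arm and satisfies
$$\mathcal R_m=\tilde\Theta\big(m/\sqrt T\big)\quad\text{for }\sqrt T\le m\le T,\qquad \mathcal R_{\rm PHE}=\tilde\Theta(\sqrt T).$$
Moreover, $\mathcal R_m=\tilde O(\sqrt T/m)$ for admissible $m\le\sqrt T$. The set $\mathcal S$ is invariant under a swap of two coordinates that changes the optimal arm.

**Theorem 4 (Four arms in the plane).** Let $d=2$ and $K=4$. For every admissible $m\le T/L^2$ there is an instance with a unique optimal arm on which $\mathcal R_{\rm PHE}=\tilde O(1)$ and $\mathcal R_m=\tilde\Omega(\sqrt{T/m})$.

**Discussion of Theorems 3 and 4.** Because $\mathcal S$ is symmetric, the ensemble of size $\sqrt T$ in Theorem 3 cannot owe its polylogarithmic regret to a built-in preference for one arm. It wins by gathering better data. Theorem 4 shows that a polynomial loss relative to LinPHE needs neither many arms nor many dimensions.

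**Remark 1 (Scope).** The instances depend on $T$, but not on the algorithm's randomness. The hidden powers of $\log T$ are large and have not been optimized, so the results are asymptotic. They concern the tuning in Section 3 and do not cover the redrawn ensembles of [5].

## 5 Analysis

### 5.1 General Analysis for a Family of Instances

In each construction $d,K=\tilde O(1)$ are fixed first. We then set
$$\Delta=\frac1{dL^3},\quad \alpha=\frac\Delta\beta,\quad \kappa=\frac1{L^2},\quad D=5\sqrt{(K+d)L},\quad H=\Big\lceil\frac{LdD^2}{\alpha^2}\Big\rceil,\quad \epsilon=\frac1{H^3\sqrt T}.$$
Note that $\alpha\le L^{-7/2}$, $H\ge L^9(K+d)$ and $H=\tilde O(1)$. We rescale all parameters as $\phi=\theta/\Delta$ and call $x^\top\phi$ the *score* of arm $x$.

Each coordinate $c$ is either *visible*, with $\phi_c^*\in[-2,-1]$, or *hidden*, with $\phi^*_c\in[-1,1]$. Hence $\|\theta^*\|\le1$. The arm set consists of:

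- the zero arm;
- the set $\mathcal A$ of *axis arms*, which are the visible coordinate vectors;
- a set $\mathcal P$ of *probes*, of the form $\nu(e\pm\kappa\alpha h)$ or $\nu(e\pm\kappa w\pm\kappa\alpha h)$, where $e\ne w$ are visible, $h$ is hidden and $0<\nu\le H^{-3}$;
- some *small arms*, of norm at most $2\epsilon$.

Every non-axis arm has norm at most $2H^{-3}$.

**Count vectors.** As in [10], we draw the noise and perturbations in advance, and let the $n$-th pull of arm $x$ use $\eta_{x,n}$ and $Z^j_{x,n}$. This does not change the law of the interaction. Define
$$\omega^j=\frac{W^j-\theta^*}\beta,\qquad B_x^j(n)=\frac1\beta\sum_{i\le n}\big(Z_{x,i}^j+\eta_{x,i}\big).$$
Model $j$ is now a function $\phi^j(N)$ of the vector of pull counts $N\in\{0,\dots,T\}^{\mathcal X}$. Its error $y^j=\phi^j-\phi^*$ solves
$$My^j=\alpha\Big(\omega^j+\sum_xB^j_x(N_x)\,x\Big),\qquad M=\alpha^2\Big(I+\sum_xN_x\,xx^\top\Big).\tag{2}$$
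For fixed $N$ and given the noise, the models are i.i.d. with law $P_N=\mathcal N(\hat\phi(N),M^{-1})$. A subscript $t$ denotes evaluation at the counts before round $t$. We write $s_t(u)=\|u\|_{M_t^{-1}}$ for the standard deviation of $u^\top\phi$ under $P_t$.

Let $a_c=\alpha^2(1+N_c)$, with $N_c=0$ for hidden $c$. The *mass* of a set of arms is the sum of $N_x\|x\|^2$ over that set. We always have $M\succeq\operatorname{diag}(a_c)$ and $M_{cc}^{-1/2}\le s_t(c)\le a_c^{-1/2}$. If the non-axis arms have mass at most $1$, then also $M\preceq\operatorname{diag}(a_c)+\alpha^2I$. If only axis arms have been pulled, then $\phi^j_c=\bar\phi_c^j(N_c)$, where
$$\bar\phi^j_c(n)=\phi_c^*+\frac{G_c^j(n)}{\alpha^2(1+n)},\qquad G_c^j(n)=\alpha\big(\omega^j_c+B_c^j(n)\big).$$

**Fact 1.** Let $I_t$ be adapted indicators with conditional means $\pi_t$. With probability at least $1-2\exp(-\ell)$, for all $n$,
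$$\tfrac12\sum_{t\le n}\pi_t-\ell\le\sum_{t\le n}I_t\le2\sum_{t\le n}\pi_t+\ell .$$

This is Ville's inequality for the supermartingales $\exp\sum(I_t-2\pi_t)$ and $\exp\sum(\pi_t/2-I_t)$.

**Lemma 1 (Good event).** Let $m\le T^2$, and fix a family of at most $2^K+1$ Borel subsets of $\mathbb R^d$. There is an event $\mathcal E$ of probability $1-O(1/T)$ on which the following hold.

- **(E1)** For all indices, $|\omega_c^j|\le5\sqrt L$, $|B_x^j(n)|\le5\sqrt{nL}$ and $|B_x^j(n)-B_x^j(n-1)|\le5\sqrt L$.
- **(E2)** For all $t$, $\|\hat\phi_t-\phi^*\|_{M_t}\le1$.
- **(E3)** For every $N$ and every set $\mathcal C$ in the family, the fraction of models in $\mathcal C$ lies between $P_N(\mathcal C)/2-3KL/m$ and $2P_N(\mathcal C)+3KL/m$.

For each $\mathcal B\subseteq\mathcal X$, we put in the family the set of parameters whose greedy arm lies in $\mathcal B$, and denote its $P_t$-probability by $p_t(\mathcal B)$. Under uniform selection, let $q_t(\mathcal B)$ be the fraction of models in this set, and let $\zeta=3KL/m$. For LinPHE, let $q_t=p_t$ and $\zeta=0$.

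In both cases $q_t$ is a conditional law of $X_t$. For uniform selection we condition on all variables drawn in advance and the past indices. For LinPHE we condition on past arms and rewards. On $\mathcal E$,
$$\tfrac12p_t(\mathcal B)-\zeta\le q_t(\mathcal B)\le2p_t(\mathcal B)+\zeta .\tag{3}$$
All sizes below are admissible, so $p_t(\mathcal B)\ge4p_0$ implies $q_t(\mathcal B)\ge p_0$. Property (E2) gives, for $u\neq0$ and $z\ge0$,
$$P_t\big(u^\top(\phi-\phi^*)> z\big)\ge\bar\Phi\big(1+z/s_t(u)\big).\tag{4}$$
Call $\phi$ *typical* in round $t$ if $|\phi_c-\phi^*_c|\le4\sqrt L\,s_t(c)$ for every $c$.

Each proof applies Fact 1 with $\ell=L$ to a bounded number of sequences $\mathbf 1\{X_t\in\mathcal B_t\}$, where $\mathcal B_t$ depends only on $t$ and the past arms. We include the resulting events in $\mathcal E$ and work on $\mathcal E$ from now on. Its complement contributes $O(1)$ to the expected regret.

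**Lemma 2 (Basic estimates).**

(a) For all $j$ and $N$, $\|y^j\|_M\le D$ and $\|\phi^j\|\le H$.

(b) Axis arms are pulled at most $2H/L$ times in total. If $\nu=H^{-3}$, arms in $\mathcal A\cup\mathcal P$ are pulled at most $H^8$ times in total.

(c) Setting to zero the counts of a set of arms of mass at most $\tau^2\le1$ moves each model by at most $H\tau$. For the small arms, this is at most $2H^{-2}$.

(d) If $c$ is visible and $\alpha^2(1+n)\ge1$, then $|\bar\phi_c^j(n)-\bar\phi_c^j(n-1)|\le\kappa/10$.

(e) Under $P_t$, $\phi$ is typical with probability at least $1-T^{-3}$. For every visible $c$, $p_t(\mathcal A)\ge P_t(\phi_c\ge\kappa)-T^{-3}$.

**Lemma 3 (Warm-up).** Consider uniform selection, LinPHE, or round robin with $m\ge H$. In every round $t\ge H$, all visible $c$ have $a_c\ge1$.

The next lemma shows that probes provide almost no information while most selected models are being used for the first time.

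**Lemma 4 (Few probes are pulled early).** Consider uniform selection or LinPHE. Let $T_0=\min\{T,\lfloor1/\zeta\rfloor\}$, with $T_0=T$ for LinPHE. At most $H^3$ probes are pulled in the first $T_0$ rounds, and $M_t\preceq25L\,I$ for all $t\le T_0$.

Lemmas 1–4 are proved in the appendices.

### 5.2 Proof of Theorem 1

An ensemble stops pulling an axis arm once all its models reject that arm. A small ensemble stops early, so its models stay spread out. We construct an instance in which this spread makes the optimal arms look attractive.

Let $k=L^2$, $\Lambda=40L^{1/3}$ and $\rho=1/(7\Lambda\sqrt L)$. Take visible coordinates $w_1,\dots,w_{2k}$, one hidden coordinate $v$, and $\phi^*=(-1,\dots,-1)$. There are no probes. The small arms are
$$\pm\epsilon(w_{2i-1}-w_{2i})\quad(i\in[k])\qquad\text{and}\qquad x_{\rm bad}=\epsilon\rho\alpha v .$$
The zero arm and the difference arms are optimal. The gap of $x_{\rm bad}$ is $\Delta\epsilon\rho\alpha=\tilde\Theta(T^{-1/2})$.

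**Part (a).** By Lemma 2(c), $|\phi_c^j-\bar\phi^j_c(N_c)|\le2H^{-2}$ for every $c$ and $j$. In particular, $\alpha\phi_v^j\le6\sqrt L$ by (E1). Every model therefore gives $x_{\rm bad}$ a score below $\epsilon/\Lambda$.

Let $n_0$ and $n_1$ be the least $n$ for which $\alpha^2(1+n)$ reaches $1$ and $\Lambda$, respectively. The process $G_c^j(n)$ is a Gaussian random walk with mean $\alpha^2$ and variance between $\alpha^2(1+n)$ and $2\alpha^2(1+n)$. The families $(G_c^j)_{j\in[m]}$ are independent across $c$.

Let $F_c$ be the event that $G_c^j(n_1)\le\Lambda/2$ for all $j$. On $F_c$, all models give arm $c$ a negative score at count $n_1$, so $N_c$ never exceeds $n_1$. A Gaussian tail bound gives
$$\mathbb P(F_c\text{ fails})\le m\exp(-\Lambda/20)\le\exp(-L^{1/3}).$$

Let $E_i^j$ be the event that $G^j_{w_{2i-1}}(n)\ge1$ and $G^j_{w_{2i}}(n)\le-1$ for all $n\in[n_0,n_1]$. At time $n_0$, each walk exceeds $2$ in the required direction with probability at least $\bar\Phi(3)$. Its remaining increments can be embedded in a Brownian motion run for time at most $2\Lambda$. By the reflection principle, they never move it back by $1$ with probability at least $\mathbb P(|\mathcal N(0,2\Lambda)|\le1)$. Thus $\mathbb P(E_i^j)=\Omega(1/\Lambda)$.

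For fixed $j$, the $k$ events $E_i^j\cap F_{w_{2i-1}}\cap F_{w_{2i}}$ are independent, and each has probability $\Omega(1/\Lambda)$. So, except with probability $m\exp(-\Omega(k/\Lambda))\le1/T$, every model $j$ has an index $i$ for which this event holds.

For $t\ge H$, the two counts belonging to that index lie in $[n_0,n_1]$ by Lemma 3. Hence
$$\phi^j_{w_{2i-1}}-\phi^j_{w_{2i}}\ge\frac2{\Lambda+1}-4H^{-2}\ge\frac1\Lambda .$$
No model chooses $x_{\rm bad}$ from round $H$ on. With Lemma 2(b), this gives $R(T)\le4H$.

**Part (b).** Here $\zeta\le T^{-\mu/2}$, where we take $\mu=1$ for LinPHE. Suppose that a visible $c$ has $a_c<\mu L/4$ in round $t$. Lemma 2(e) and (4) give
$$p_t(\mathcal A)\ge\bar\Phi\Big(1+(1+\kappa)\sqrt{\mu L/4+1}\Big)-T^{-3}=T^{-\mu/8-o(1)},$$
so $q_t(\mathcal A)\ge T^{-\mu/4}$. By Fact 1 and Lemma 2(b), this cannot last for $T/2$ rounds. Therefore $s_t(c)\le2/\sqrt{\mu L}$ for all visible $c$ and all $t>T/2$.

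Fix such a round. With $P_t$-probability at least $1/2$, every visible $c$ satisfies $|\phi_c+1|\le(1+\sqrt{2\log 4d})\,s_t(c)$. All difference arms then have score at most $\epsilon\gamma$, where $\gamma=4(1+\sqrt{2\log 4d})/\sqrt{\mu L}$.

No arm mixes $v$ with another coordinate, so under $P_t$ the value $\phi_v$ is independent of the others. Since $M_{vv}\le2\alpha^2$, (4) gives
$$P_t(\rho\alpha\phi_v>\gamma)\ge\bar\Phi(2+2\gamma/\rho)\ge\exp\big(-O(\mu^{-1}L^{2/3}\log L)\big)=T^{-o(1)}.$$
When both events occur, the greedy arm lies in $\mathcal A\cup\{x_{\rm bad}\}$. By (3), Fact 1 and Lemma 2(b), the arm $x_{\rm bad}$ is pulled $T^{1-o(1)}$ times. ∎

### 5.3 Information Collected by Boundary Models

Theorems 2 and 3 share the following construction. Let $k=L^{36}$, $r=12L$ and $\nu=H^{-3}$.

- There are $2L$ visible coordinates $w_1,\dots,w_{2L}$, called *targets*, and one hidden coordinate $v$.
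- Each target $w$ has $k$ *cells*. A cell has its own visible coordinate $e$, its own hidden coordinates $h_1,\dots,h_r$, and the $4r$ probes $\nu(e\pm\kappa w\pm\kappa\alpha h_l)$.
- There are at most $2L+1$ small arms, supported on the targets and $v$. They are specified later.

Thus $d,K=O(L^{38})$ and $D=O(L^{39/2})$.

By Lemma 4, LinPHE keeps $s_t(w)\ge1/(5\sqrt L)$ throughout. A persistent ensemble behaves differently. The last model to pull $e$ still scores $e$ close to zero or higher, so it scores one of the cell's probes positively. Pulling that probe barely changes the model, so the model remains ready to pull it again. Together, the cells then measure $w$ very accurately.

**Lemma 5 (Persistent ensembles learn the targets).** Consider uniform selection, or round robin with $m\ge H$. With probability $1-O(1/T)$, we have $s_t(w)\le2L^{-4}$ for every target $w$ and every $t\in[mH^9,T]$.

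*Proof.* Each event $|\omega_h^j|<1$ has probability at most $0.69$. Except with probability $md\cdot0.69^r\le1/T$, every model $j$ therefore has, in every cell, a hidden coordinate $h$ with $|\omega^j_h|\ge1$. Assume this, together with $\mathcal E$.

The *weight* of a cell is $b=\alpha^2\nu^2\sum_xN_x$, summed over its probes. Call the cell *open* if $b<b_*:=L^{-24}$.

*Step 1: the probes of an open cell barely move its coordinates.* Fix a model $j$. For each probe $x$ of the cell, put
$$\xi_x=\alpha\nu B_x^j(N_x)-\alpha^2\nu N_x\,x^\top y^j.$$
Rows $e$ and $h$ of (2) read
$$a_ey^j_e=G^j_e(N_e)+\sum_x\xi_x,\qquad \alpha y^j_h=\omega^j_h+\kappa\sum_{x:\,x_h\ne0}\pm\,\xi_x .$$
By (E1) and the Cauchy–Schwarz inequality,
$$\sum_x|\xi_x|\le5\sqrt{4rLb}+b\max_x|x^\top y^j|/\nu .$$
The first term is $O(L^{-11})$. For $t\ge H$, Lemmas 2(a) and 3 bound each of $|y^j_e|$, $|y^j_w|$ and $\alpha|y^j_h|$ by $D$. The second term is then at most $3b_*D=O(L^{-9/2})$. For $t<H$, we have $b\le\alpha^2H^{-5}$ and $\|y^j\|\le D/\alpha$, so it is at most $H^{-4}$. Hence, whenever the cell is open,
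$$|\phi^j_e-\bar\phi^j_e(N_e)|\le L^{-4}/a_e,\qquad|\alpha y^j_h-\omega^j_h|\le L^{-4}.\tag{5}$$

*Step 2: while a cell is open, some model chooses an arm in $\mathcal A\cup\mathcal P$.* Suppose the cell is open in round $t\ge H$, and let $n=N_e$. By Lemma 3, $\alpha^2(1+n)\ge1$, so $e$ has been pulled. Let $j$ be the model that pulled it most recently.

Just before that pull, $\phi_e^j\ge0$, because the zero arm was available. At that time the cell was open and $a_e\ge1/2$. So (5) gives $\bar\phi^j_e(n-1)\ge-2L^{-4}$. Applying Lemma 2(d), and then (5) in round $t$, we obtain $\phi_e^j\ge-\kappa/4$ in round $t$.

Choose $h$ in the cell with $|\omega_h^j|\ge1$. Then $\alpha|\phi^j_h|\ge3/4$ by (5). The probe whose signs agree with those of $\phi_w^j$ and $\phi_h^j$ has score at least $\nu\kappa/2$. Small arms have score at most $2\epsilon H<\nu\kappa/2$. The greedy arm of model $j$ therefore lies in $\mathcal A\cup\mathcal P$.

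*Step 3: no cell is open in round $mH^9$.* Suppose one is. Under uniform selection, Step 2 gives $q_t(\mathcal A\cup\mathcal P)\ge1/m$ for $H\le t<mH^9$. By Fact 1, these arms are pulled more than $H^8$ times, contradicting Lemma 2(b).

Under round robin, the model in Step 2 stays the same until $e$ is pulled again. Any $m$ consecutive rounds in this range thus contain a pull from $\mathcal A\cup\mathcal P$, which gives the same contradiction.

*Step 4: the cells together determine the target.* Suppose no cell is open. For any $u\in\mathbb R^d$ and any probe $x=\nu(e\pm\kappa w\pm\kappa\alpha h)$,
$$\kappa^2u_w^2\le3\big[(x^\top u/\nu)^2+u_e^2+\alpha^2u_h^2\big].$$
Average this over the probe pulls of one cell and multiply by $b_*\le\min\{b,1\}$. Since $a_e\ge1$, we get
$$\tfrac13b_*\kappa^2u_w^2\le\alpha^2\sum_xN_x(x^\top u)^2+a_eu_e^2+\alpha^2\sum_lu_{h_l}^2 .$$
For different cells, the right-hand sides consist of different terms of $u^\top Mu$. Summing over the $k$ cells of $w$ gives $u^\top Mu\ge L^8u_w^2/3$. Hence
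$$s_t(w)^2=\sup_{u\neq0}\frac{u_w^2}{u^\top M_tu}\le3L^{-8}.\qquad∎$$

### 5.4 Proof of Theorem 2

In the construction of Section 5.3, take $\phi^*=(-1,\dots,-1)$ and the small arms
$$\pm\epsilon(w_{2i-1}-w_{2i})\quad(i\in[L])\qquad\text{and}\qquad x_{\rm bad}=\epsilon\kappa\alpha v .$$
The zero arm and the difference arms are optimal, and $x_{\rm bad}$ has gap $\tilde\Theta(T^{-1/2})$.

**Part (a).** Here $T_0=T$. By Lemmas 2(b) and 4, axis arms and probes contribute $\tilde O(1)$ to the regret.

A typical $\phi$ gives $x_{\rm bad}$ a score of at most $5\epsilon\kappa\sqrt L$. This arm can then be greedy only if all $L$ differences $\phi_{w_{2i-1}}-\phi_{w_{2i}}$ have absolute value at most $5\kappa\sqrt L$.

Since $M_t^{-1}\succeq I/(25L)$, a sample from $P_t$ can be written as $\phi'+g/(5\sqrt L)$, where $g$ is standard Gaussian and independent of $\phi'$. Given $\phi'$, the differences are independent, with densities at most $2\sqrt L$. Therefore
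$$p_t(\{x_{\rm bad}\})\le T^{-3}+(20\kappa L)^L\le2T^{-3}.$$
As $T\zeta\le1$, (3) and Fact 1 show that $x_{\rm bad}$ is pulled at most $L+4$ times.

**Part (b).** Choose $C$ with $L^C\ge2H^9$, so that Lemma 5 applies in all rounds $t>T/2$. As the extra set in (E3), take
$$\mathcal D=\{\phi:\ \alpha\phi_v\ge1\text{ and }|\phi_w+1|\le\kappa/8\text{ for every target }w\}.$$
For $t>T/2$, a typical $\phi$ has $|\phi_w+1|\le8L^{-7/2}\le\kappa/8$. Since $M_{vv}\le2\alpha^2$, (4) gives $P_t(\mathcal D)\ge\bar\Phi(3)-T^{-3}\ge4p_0$. By (E3), at least $p_0m$ models lie in $\mathcal D$, under either selection rule.

Any parameter within distance $4H^{-2}$ of $\mathcal D$ scores $x_{\rm bad}$ above $\epsilon\kappa/2$ and every optimal arm below $\epsilon\kappa/2$. Its greedy arm lies in $\mathcal A\cup\mathcal P\cup\{x_{\rm bad}\}$.

Under uniform selection, Fact 1 and Lemma 2(b) now show that $x_{\rm bad}$ is pulled at least $p_0T/4-L-H^8$ times.

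Under round robin, take $\lfloor T/(2m)\rfloor\ge H^9$ disjoint blocks of $m$ consecutive rounds after $T/2$. At most $H^8$ blocks contain a pull from $\mathcal A\cup\mathcal P$. During any other block, each model moves by at most $4H^{-2}$, by two applications of Lemma 2(c). Every model that starts such a block in $\mathcal D$ pulls $x_{\rm bad}$ on its turn.

In both cases $x_{\rm bad}$ is pulled $\Omega(T)$ times, and the regret is $\tilde\Omega(\sqrt T)$. ∎

### 5.5 Proof of Theorem 3

In the construction of Section 5.3, let the small arms be $\pm\epsilon u$, where $u=w_1-w_2$. Let $\mathcal S$ consist of all $\theta^*=\Delta\phi^*$ allowed in Section 5.1 with $L^{-2}\le|u^\top\phi^*|\le L^{-1}$. This set has nonempty interior and is invariant under swapping $w_1$ and $w_2$.

We treat the case $u^\top\phi^*>0$. The other case follows by replacing $u$ with $-u$. The unique optimal arm is $\epsilon u$. Every other arm has gap at least $\Delta\epsilon L^{-2}=\tilde\Omega(T^{-1/2})$, and the arms $0$ and $-\epsilon u$ have gap at most $T^{-1/2}$.

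**Lower bounds.** For $t\le T_0$, Lemma 4 gives $s_t(u)\ge1/(5\sqrt L)$. By (4),
$$P_t(u^\top\phi<0)\ge\bar\Phi(1+5L^{-1/2})\ge4p_0 .$$
By (3) and Fact 1, suboptimal arms are pulled at least $p_0T_0/2-L$ times. We have $T_0=T$ for LinPHE, and $T_0=\lfloor m/(3KL)\rfloor$ for $\sqrt T\le m\le T$. This proves both lower bounds.

**Upper bounds.** Axis arms and probes contribute at most $2H^8$, so $\mathcal R_{\rm PHE}=O(\sqrt T)$. Under uniform selection, Lemma 5 shows that for $t\ge mH^9$ every typical $\phi$ satisfies
$$u^\top\phi\ge L^{-2}-16L^{-7/2}>0.$$
In these rounds $q_t(\{0,-\epsilon u\})\le2T^{-3}+\zeta$. Fact 1 gives
$$R(T)\le2H^8+\frac{mH^9+2T\zeta+L+1}{\sqrt T}=\tilde O\Big(\frac m{\sqrt T}+\frac{\sqrt T}m\Big).\qquad∎$$

### 5.6 Proof of Theorem 4

Take one visible coordinate $e$, one hidden coordinate $h$, and $\phi^*=(-1,0)$. The arms are
$$0,\qquad e,\qquad\nu(e\pm\kappa\alpha h),\qquad\text{where }\nu=\tfrac12H^{-4}\sqrt{m/T}.$$
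The zero arm is uniquely optimal, and every other arm has gap at least $\Delta\nu$. Lemmas 2(b) and 4 give $\mathcal R_{\rm PHE}=\tilde O(1)$.

For uniform selection, let $\xi=H^{-3}$. Let $U(n)=\max_j\bar\phi^j_e(n)$, attained by model $J(n)$. Let $n_1$ be the least $n\le H$ with $U(n)<-\xi$, or $H$ if there is none. These quantities are independent of the standard Gaussian variables $\omega_h^j$. So, with probability at least $0.31-0.08$,
$$|\omega_h^{J(n_1)}|\ge1\qquad\text{and}\qquad|\omega_h^{J(n)}|\ge\frac1{10H}\quad\text{for all }n<n_1 .\tag{6}$$

We show that under (6) and $\mathcal E$, nonzero arms are pulled at least $T/(4m)$ times. We may assume that at most $T/m$ probes are pulled. Their mass is then at most $H^{-8}$. By Lemma 2(c), model $j$ stays within $\xi$ of $(\bar\phi_e^j(N_e),\ \omega_h^j/\alpha)$. It follows that $N_e\le n_1$ throughout: either every model rejects $e$ at count $n_1$, or $n_1=H$ and Lemma 2(b) applies.

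Fix $t\ge H$, put $n=N_e$, and consider model $J(n)$.

- If $n<n_1$, it has $\phi_e\ge-2\xi$ and $\kappa\alpha|\phi_h|\ge\kappa\big(\tfrac1{10H}-\xi\big)>2\xi$.
- If $n=n_1$, Lemmas 3 and 2(d) give $U(n_1)\ge U(n_1-1)-\kappa/10\ge-\xi-\kappa/10$. The model then has $\phi_e\ge-\kappa/4$ and $\kappa\alpha|\phi_h|\ge\kappa/2$.

In both cases it gives some probe a positive score, so $q_t(\mathcal X\setminus\{0\})\ge1/m$. By Fact 1, nonzero arms are pulled at least $(T-H)/(2m)-L\ge T/(4m)$ times. Therefore
$$\mathcal R_m\ge\frac15\cdot\Delta\nu\cdot\frac T{4m}=\tilde\Omega\big(\sqrt{T/m}\big).\qquad∎$$

## 6 Conclusion

Linear ensemble sampling and LinPHE share a worst-case regret bound, but their regrets on a single instance can lie at opposite ends of the range that this bound permits, in either order. The regret can increase polynomially with the ensemble size. Matching LinPHE on every instance requires $T/\mathrm{polylog}(T)$ models under uniform or round-robin selection, so the equivalence at $m=T$ cannot be substantially improved. It remains open whether larger ensembles can be polynomially worse in expected regret in constant dimension, or on an instance that does not depend on the horizon.

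## Appendix A: Proof of Lemma 1

Each inequality in (E1) fails with probability at most $2T^{-6}$, by a Gaussian tail bound. There are at most $3(K+d)T^3$ of them.

Theorem 2 of [1], in the form of [10, Lemma 1], states that with probability at least $1-1/T$, $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$ for all $t\le T$. After rescaling, this is (E2).

For (E3), condition on the noise and fix $N$ and $\mathcal C$. The indicators $\mathbf 1\{\phi^j(N)\in\mathcal C\}$ are i.i.d. with mean $P_N(\mathcal C)$. Apply Fact 1 with $\ell=3KL$. A union bound gives total failure probability at most
$$2(T+1)^K(2^K+1)\exp(-3KL)\le1/T.\qquad∎$$

## Appendix B: Proof of Lemma 2

We omit the model index.

(a) Multiply (2) by $y^\top$ and apply the Cauchy–Schwarz inequality. With (E1), this gives
$$\|y\|_M^2\le\|y\|_M\Big(\|\omega\|^2+\sum_{x:N_x>0}\frac{B_x(N_x)^2}{N_x}\Big)^{1/2}\le D\|y\|_M .$$
Hence $\|y\|\le D/\alpha$ and $\|\phi\|\le2\sqrt d+D/\alpha\le H$.

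(b) A greedy arm has nonnegative score. So an arm with $x^\top\phi^*\le-g<0$ can be pulled only if $x^\top y\ge g$. By (a), this requires $\alpha^2N_xg^2\le D^2$. The arm is therefore pulled at most $1+D^2/(\alpha g)^2$ times. Take $g=1$ for axis arms and $g=\nu/2$ for probes, and sum over arms.

(c) Let $\mathcal B$ be the set of arms, and let $M',y'$ correspond to the modified counts. By (2),
$$M'(y-y')=\alpha\sum_{x\in\mathcal B}B_x(N_x)\,x-(M-M')y .$$
By (E1) and the Cauchy–Schwarz inequality, the first term has norm at most $5\alpha\sqrt{KL}\,\tau\le\alpha D\tau$. The second has norm at most $\alpha D\tau^2$. Since $M'\succeq\alpha^2I$, we get $\|y-y'\|\le2D\tau/\alpha\le H\tau$. During the interaction, the small arms have mass at most $4\epsilon^2T=4H^{-6}$.

(d) Put $\bar y(n)=\bar\phi_c(n)-\phi_c^*$. Then
$$\alpha^2(1+n)\big(\bar y(n)-\bar y(n-1)\big)=G_c(n)-G_c(n-1)-\alpha^2\bar y(n-1).$$
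By (E1), $|\bar y(n-1)|\le5\sqrt L\,(1+\sqrt{n-1})/(\alpha n)\le5\sqrt L/\alpha$. The right-hand side thus has absolute value at most $10\alpha\sqrt L\le\kappa/10$.

(e) By (E2), $|\hat\phi_c-\phi_c^*|\le s_t(c)$. So $\phi$ fails to be typical with probability at most $2d\exp(-9L/2)\le T^{-3}$. Since $s_t(c)\le1/\alpha$, a typical $\phi$ has norm at most $H$. It gives every non-axis arm a score of at most $2H^{-2}<\kappa$. If also $\phi_c\ge\kappa$ for a visible $c$, its greedy arm is an axis arm. ∎

## Appendix C: Proof of Lemma 3

Round robin with $m\ge H$ coincides with LinPHE during the first $H$ rounds, so it suffices to treat the other two algorithms.

Suppose $a_c<1$ in round $H$ for some visible $c$. In rounds $t<H$, the non-axis arms have mass at most $4H^{-5}$, so $M_{cc}\le2$. Lemma 2(e) and (4) give
$$p_t(\mathcal A)\ge\bar\Phi\big(1+(2+\kappa)\sqrt2\big)-T^{-3}\ge4p_0 .$$
By (3) and Fact 1, axis arms are pulled at least $p_0(H-1)/2-L>2H/L$ times. This contradicts Lemma 2(b). ∎

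## Appendix D: Proof of Lemma 4

**Axis arms.** Let $\mathcal B_t$ be the set of axis arms with $a_c>16L$ in round $t$. A typical $\phi$ gives each of them a negative score, so $p_t(\mathcal B_t)\le T^{-3}$. By (3), $\sum_{t\le T_0}q_t(\mathcal B_t)\le2$. By Fact 1, at most $L+4$ rounds $t\le T_0$ have $X_t\in\mathcal B_t$. Hence $a_c\le17L$ up to round $T_0$.

Consequently, $M_t\preceq25L\,I$ in every round $t\le T_0$ that is preceded by at most $H^3$ probe pulls, because the non-axis arms then have mass at most $1$.

**Probes.** Call such a round *regular* if also $t\ge H$. In a regular round, a typical $\phi$ has $|\phi_w|\le5\sqrt L$ for visible $w$, by Lemma 3. It also has $\alpha|\phi_h|\le5\sqrt L$ for hidden $h$. A probe with leading coordinate $e$ can then be greedy only if $\phi_e\ge-10\kappa\sqrt L$.

Since $s_t(e)\ge1/(5\sqrt L)$, the thresholds $-10\kappa\sqrt L$ and $\kappa$ differ by at most $g=55/L$ standard deviations. For $x\le1/g$, the standard Gaussian density at $x-g$ is at most three times its value at $x$. Therefore, for every real $z$,
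$$\bar\Phi(z-g)\le3\bar\Phi(z)+\bar\Phi(1/g-g)\le3\bar\Phi(z)+T^{-3}.$$
Combining this with Lemma 2(e) and a union bound over $e$ gives $p_t(\mathcal P)\le3d\,p_t(\mathcal A)+T^{-2}$. By (3), in every regular round,
$$q_t(\mathcal P)\le12d\,q_t(\mathcal A)+13d\zeta+2T^{-2}.$$

Fact 1 and Lemma 2(b) give $\sum_tq_t(\mathcal A)\le2(2H/L+L)\le H$. The sum of $q_t(\mathcal P)$ over regular rounds is thus at most $12dH+13d+1\le H^2$. By Fact 1, regular rounds contain at most $2H^2+L$ probe pulls.

Suppose more than $H^3$ probes were pulled by round $T_0$. Each of the first $H^3+1$ such pulls would occur before round $H$ or in a regular round. This is impossible, since $H+2H^2+L<H^3$. Both claims follow. ∎
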